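# Delimiting Oversmoothing in Attention-Based Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Ajorlou, Wu and Jadbabaie studied attention-based graph neural networks (GNNs) with continuous attention, bounded products of absolute weight matrices, and an activation satisfying $0\le\sigma(x)/x\le1$. They proved oversmoothing under further conditions on the trajectory or the weights. We determine exactly when these further conditions can be removed. Oversmoothing is inevitable if and only if $\sigma$ is 1-Lipschitz or $\sigma(x)/x$ stays away from 1 on bounded sets, and it is then exponential. For every other activation it fails on every admissible graph. If such an activation is continuous, one network satisfying all the standing assumptions preserves all bounded node features, to any prescribed accuracy and at every depth, on all graphs with self-loops and bounded degree. Hardswish is an example, even with tied weights. For GELU and SiLU, which do force oversmoothing, we determine the worst-case depth of collapse up to an additive constant. For normalized weights and inputs of size $R$, it is asymptotic to $\sqrt{2\pi}\,e^{R^2/2}/R$ and $e^R/R$, respectively.

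## 1 Introduction

A message-passing GNN repeatedly averages features over neighborhoods. With enough layers, the nodes may become indistinguishable, an effect called *oversmoothing*. For graph convolutional networks (GCNs), it is explained by the spectral gap of the averaging operator [2, 3]. Attention lets the operator depend on the features, so a network might use it to keep nodes apart.

Wu et al. [1] gave a general negative result in this direction. They work under four standing assumptions, A1–A4, recalled in Section 3. Their two theorems for nonlinear networks each need one more hypothesis. Their Theorem 1 assumes a condition $(\star)$: at bounded intervals, the activation shrinks some entry of every channel by a fixed factor. Their Theorem 2 assumes A3′, which requires substochastic weights with a symmetric sparsity pattern. The conclusion is sometimes quoted under A1–A4 alone [4].

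Whether A1–A4 suffice is not settled in [1]. Remark 3 there gives a non-collapsing system in which diagonal matrices stand in for the activation. That system does not come from a GNN. Its aggregation matrix has identical rows, so any pointwise activation would make the nodes equal after one layer.

In this paper, we settle the question for every activation. **Our contributions are as follows:**

- We prove that A1–A4 force oversmoothing for exactly two classes of activations (Theorem 1). No regularity of $\sigma$ is assumed. We also give the exact criterion for continuous activations with tied weights (Theorem 3).
- For continuous activations outside these classes, we construct networks that preserve their input to arbitrary accuracy at all depths. Oversmoothing fails for GAT, GATv2 and dot-product attention (Theorem 2).
- For GELU and SiLU, we prove matching bounds on the depth of collapse (Theorem 4). At any fixed rate, the prefactor in Theorem 1 of [1] must be doubly exponential in the input size.

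## 2 Related Work

**Sufficient conditions for oversmoothing.** Oono and Suzuki [2] and Cai and Wang [3] treat GCNs. Wu et al. treat attention-based GNNs [1] and masked self-attention [5]. Zhang et al. [6] prove oversmoothing for 1-Lipschitz activations when a product of spectral norms of weights and projected aggregation matrices tends to zero. Referring also to [1], they state that bounded weights and a 1-Lipschitz activation suffice. Lemma 2 proves this under A1–A4, without $(\star)$ or A3′. Our main contribution is the converse direction.

**Escaping oversmoothing.** Large random weights can prevent oversmoothing in wide GCNs [7]. Attention can retain class information in a block model at depth linear in the number of nodes [8], and in Gaussian process limits [9]. Other constructions change the layer, by adding LayerNorm [5] or repulsion and a double-well potential [10]. Closest in spirit, Turan et al. [11] obtain nonzero equilibria from a bifurcation caused by the activation. Their bifurcation requires $\sigma'(0)$ times the spectral radius of the repeated weight matrix to exceed one, which A3 and A4 exclude. Our networks use the unmodified layer of [1] and satisfy all of A1–A4.

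**Tools.** We take the triangular shape of our weights from Remark 3 of [1]. Approximating the identity by rescaling near a point of nonzero slope is a known device [12]. We also use universal approximation [13], the path norm [14], and the classical coupling of two independent random walks.

## 3 Problem Setup

### 3.1 Notations

Graphs $\mathcal G$ are undirected, have $N\ge2$ nodes, and may have self-loops. "With self-loops" means that every node has one. The neighborhood of $i$ is $\mathcal N_i$, and $\deg(i)=|\mathcal N_i|$. Node features are the rows $X_i$ of a matrix $X$, and $\mathbf 1$ is the all-one column. Absolute values and inequalities of matrices are entrywise, and $\|X\|_{\max}$ is the largest absolute entry.

### 3.2 Attention-based GNNs

A network with activation $\sigma$ consists of an attention function $\Psi$ and weights $W^{(0)}\in\mathbb R^{d_0\times d}$ and $W^{(t)}\in\mathbb R^{d\times d}$ for $t\ge1$. It computes
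$$
X^{(t+1)}=\sigma\big(P^{(t)}X^{(t)}W^{(t)}\big),\qquad 
P^{(t)}_{ij}\propto \mathbb 1_{\{j\in\mathcal N_i\}}\exp\Psi\big(X^{(t)}_iW^{(t)},X^{(t)}_jW^{(t)}\big),
$$
where the rows of $P^{(t)}$ sum to one. Its width is $d$. It is *tied* if $W^{(t)}$ is the same for all $t\ge1$.

We refer to three types of attention function:

- **GAT** [15]: $\Psi(u,v)=\operatorname{LeakyReLU}(\langle\alpha,u\rangle+\langle\alpha',v\rangle)$.
- **GATv2** [16]: $\Psi(u,v)=\langle\alpha,\operatorname{LeakyReLU}(uU+vV+b)\rangle$.
- **Dot-product:** $\Psi(u,v)=\langle uU+b,vV+b'\rangle$.

Since $\operatorname{LeakyReLU}(x)+\operatorname{LeakyReLU}(-x)$ is a positive multiple of $|x|$, the GATv2 type includes $-\beta\|uU+vV+b\|_1$.

### 3.3 Measure of oversmoothing

Following [1], let $\mu(X)=\|X-\mathbf 1\mathbf 1^\top X/N\|_F$. A trajectory *oversmooths* if $\mu(X^{(t)})\to0$. It does so *exponentially* if $\mu(X^{(t)})\le C_1q^t$ for some $C_1$ and $q<1$.

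### 3.4 Assumptions

The standing assumptions of [1] are:

- **A1.** $\mathcal G$ is connected and non-bipartite.
- **A2.** $\Psi$ is continuous.
- **A3.** The products $\Pi_t:=|W^{(0)}|\cdots|W^{(t-1)}|$ are bounded in $t$.
- **A4.** $\sigma(0)=0$, and $0\le\sigma(x)/x\le1$ for $x\neq0$.

**Definition 1.** An activation is *nonexpansive* if it is 1-Lipschitz. It is *dissipative* if
$$\sup_{0<|x|\le R}\sigma(x)/x<1\quad\text{for every }R>0.$$

ReLU, LeakyReLU, ELU and tanh are nonexpansive. GELU and SiLU are dissipative but not nonexpansive. Hardswish [17],
$$\sigma(x)=x\min\{\max\{x+3,0\},6\}/6,$$
satisfies A4 and belongs to neither class. Its Lipschitz constant is $3/2$, and it fixes every $x\ge3$.

## 4 Main Results

Section 4.1 shows that either property in Definition 1 forces oversmoothing. Section 4.2 shows what their absence permits: a non-dissipative activation can carry a bias through all layers, and a slope above one can replace a residual connection. Section 4.3 controls the attention step. We state the theorems in Section 4.4 and compare with GCNs in Section 4.5. All proofs are in the appendices.

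### 4.1 Two causes of oversmoothing

The first lemma collects facts from [1].

**Lemma 1.** *Under A2–A4, along each trajectory there is $\epsilon>0$ with $P^{(t)}_{ij}\ge\epsilon$ for all $t$ and all $j\in\mathcal N_i$. If $\sigma$ is dissipative, then $X^{(t)}\to0$ exponentially.*

For a nonexpansive activation the features need not vanish, but their differences do.

**Lemma 2.** *Assume A1–A4, and let $\sigma$ be nonexpansive. Choose $k$ such that every pair of nodes is joined by a walk of length exactly $k$. Then, for all nodes $i,j$,*
$$|X^{(t)}_i-X^{(t)}_j|\le2\|X^{(0)}\|_{\max}(1-\epsilon^k)^{\lfloor t/k\rfloor}\,\mathbf 1^\top\Pi_t .$$

### 4.2 Biases and residual steps within A3

Consider the auxiliary system on $Z^{(t)}\in\mathbb R^{N\times n}$ given by
$$
Z^{(t+1)}=\Phi_t\big(P^{(t)}Z^{(t)}\big),\qquad \Phi_t(y)=\sigma(yA_t+a_t)C+c. \tag{1}
$$
Here $\Phi_t$ acts on each row, $A_t\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{m\times n}$. The matrix $P^{(t)}$ is computed from continuous scores $\psi(Z^{(t)}_i,Z^{(t)}_j)$.

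**Lemma 3.** *Let $\sigma$ satisfy A4 and not be dissipative. Suppose that $(a_t)$ is bounded and $|A_t|\le\bar A$, where $\bar A|C|$ has spectral radius below one. Then there are a network of width $1+m+n$ satisfying A2–A3 and an affine map $\mathrm{Dec}$ such that, on every graph and every input $(\mathbf 1,Z^{(0)})$,*
$$\mathrm{Dec}(X^{(t)}_i)=Z^{(t)}_i\qquad\text{for all } i \text{ and all } t\ge1.$$
*Its attention function is $\psi$ applied to the last $n$ coordinates. It can be taken tied if $\Phi_t$ does not depend on $t$ and $\sigma$ has a nonzero fixed point.*

In particular $\mu(Z^{(t)})\le\|C\|_2\,\mu(X^{(t)})$ for $t\ge1$, so it is enough to prevent oversmoothing in (1).

Call a finite sum $f(y)=c+\sum_l C_l\sigma(A_ly+a_l)$ a *scalar unit*. Its *path norm* is $\sum_l|A_l||C_l|$, and Lemma 3 accepts it when this is below one. With a nonexpansive activation, every such unit is a strict contraction. For any other continuous activation, such units include small residual steps along arbitrary vector fields.

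**Lemma 4.** *Let $\sigma$ be continuous, satisfy A4, and not be nonexpansive. Let $\varphi$ be continuous on a compact interval $J$, and let $\eta>0$. There are $\tau\in(0,\eta)$ and a scalar unit $f$ of path norm below one such that*
$$|f(y)-y-\tau\varphi(y)|\le\eta\tau\qquad(y\in J).$$

### 4.3 Controlling the aggregation step

By Lemma 1, attention always mixes neighboring nodes. It can, however, keep the unwanted mixing small enough for a residual step to undo it.

**Lemma 5.** *Let $z_1,\dots,z_k\in\mathbb R^n$ and $\beta>0$, and let $\pi$ be the probability vector with $\pi_l\propto e^{-\beta\|z_l-z_1\|_1}$. Then $\|\sum_l\pi_lz_l-z_1\|_1\le(\log k)/\beta$.*

The next lemma needs neither self-loops nor a bound on the degrees.

**Lemma 6.** *Let $0<\rho'<\rho\le1/4$, and suppose that $|f(y)\mp1|\le\rho'$ whenever $|y\mp1|\le\rho$. Use the scores $\psi(u,v)=-\beta uv$, where $6e^{-\beta}\le\rho-\rho'$. Let $s\in\{\pm1\}^N$ be a maximum cut of a connected graph. If $\|Z^{(0)}-s\|_\infty\le\rho'$ and $Z^{(t+1)}=f(P^{(t)}Z^{(t)})$, then for all $t$,*
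$$\|Z^{(t)}-(-1)^ts\|_\infty\le\rho',\qquad P^{(t)}_{ij}\ge e^{-4\beta}/\deg(i)\quad(j\in\mathcal N_i).$$

### 4.4 Main Theorems

**Theorem 1.** *Fix a graph satisfying A1 and an activation satisfying A4. The following are equivalent.*

- *(a) Every network satisfying A2–A3 oversmooths on every input.*
- *(b) Every such network oversmooths exponentially on every input.*
- *(c) The activation is nonexpansive or dissipative.*

*If (c) fails, there are a network of width three with GATv2 attention, satisfying A2–A3, and an input for which $\inf_t\mu(X^{(t)})>0$.*

The counterexample in Theorem 1 has weights adapted to its graph and input. For continuous activations, fixed networks work on whole families of graphs and inputs.

**Theorem 2.** *Let $\sigma$ be continuous, satisfy A4, and be neither nonexpansive nor dissipative. The following networks exist and satisfy A2–A3. They can be taken tied if $\sigma$ has a nonzero fixed point.*

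1. ***GATv2.*** *For all $n\ge1$, $R,\delta>0$ and $\Delta\ge2$, there are a network and an affine map $\mathrm{Dec}$ with the following property. On every graph with self-loops and degrees at most $\Delta$, and every input $(\mathbf 1,Z)$ with $Z\in[-R,R]^{N\times n}$,*
$$\|\mathrm{Dec}(X^{(t)}_i)-Z_i\|_\infty\le\delta\qquad\text{for all } i \text{ and all } t\ge1 .$$
2. ***Dot-product.*** *There is one network such that, on every connected graph, $\inf_t\mu(X^{(t)})>0$ for all inputs $(\mathbf 1,Z)$ with $Z$ in a nonempty open set.*
3. ***GAT.*** *For each $\Delta$, there is one network with the conclusion of part 2 on every connected, non-complete graph with self-loops and degrees at most $\Delta$.*

**Remark 1.** These networks are consistent with the theorems of [1]. One channel loses almost nothing to the activation, which is the situation that $(\star)$ excludes. That channel feeds the others and receives nothing back, which A3′ excludes.

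If $\sigma(x)/x$ approaches one only at the origin, our construction uses weights that are individually unbounded, as A3 allows. Tying the weights removes this possibility.

**Theorem 3.** *Fix a graph satisfying A1 and a continuous activation satisfying A4. Every tied network satisfying A2–A3 oversmooths on every input if and only if $\sigma$ is nonexpansive or has no nonzero fixed point.*

Neither Theorem 3 nor Theorem 2 of [1] can be strengthened to an exponential rate, as the following example shows.

**Proposition 1.** *Let $(a_t)$ be positive, nonincreasing and summable. There are a continuous activation, a graph, and a width-one network with $W^{(t)}\equiv1$, satisfying A1–A4, such that $\mu(X^{(t)})=2a_t$ for some input.*

We now turn to GELU and SiLU. Call a network *normalized* if each column of each $W^{(t)}$ has absolute sum at most one. This implies A3. Let
$$T(R)=\min\{t\ge0:\sigma^{\circ t}(R)\le1\}.$$

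**Theorem 4.** *Let $\sigma$ be GELU or SiLU. There are constants $K,\delta_0>0$ and a dot-product attention function $\Psi$, depending only on $\sigma$, such that the following hold for all $R\ge1$ and all connected graphs.*

1. *For every normalized network and every input with $\|X^{(0)}\|_{\max}\le R$,*
$$\|X^{(t)}\|_{\max}\le\sigma(1)^{\,t-T(R)}\qquad(t\ge T(R)).$$
2. *For some normalized network of width two with attention $\Psi$, and some such input,*
$$\mu(X^{(t)})\ge\delta_0\qquad(0\le t<T(R)-K).$$
*On this trajectory, $P^{(t)}_{ij}\ge1/(K\deg(i))$ for all $t$ and all $j\in\mathcal N_i$.*

*As $R\to\infty$, $T(R)\sim\sqrt{2\pi}\,e^{R^2/2}/R$ for GELU and $T(R)\sim e^R/R$ for SiLU.*

**Remark 2.** Fix the graph, a width of at least two, and an accuracy $\delta<\delta_0$. The worst-case depth needed to reach $\mu\le\delta$ is then $T(R)+O(1)$. For GELU at $R=6$, the leading term is about $2.7\cdot10^7$. Any bound $\mu(X^{(t)})\le C_1q^t$ valid for these networks needs $C_1\ge\delta_0q^{-(T(R)-K-1)}$ once $T(R)>K$. Small attention coefficients do not cause this delay. With the same lower bound on the coefficients, Lemma 2 gives depth $O(\log R)$ for any nonexpansive activation.

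### 4.5 Comparison with the GCN

Constant attention gives the random walk GCN. Let $\lambda$ be the largest modulus of a nontrivial eigenvalue of its aggregation matrix. The first case below is the spectral argument of [2, 3].

**Proposition 2.** *Assume A1–A4, and let $\sigma$ be $L$-Lipschitz. Oversmoothing is exponential for the random walk GCN if $L\lambda<1$. It is also exponential for GAT attention on the complete graph with self-loops if $L(1-1/N)<1$.*

Take Hardswish and any graph with $\lambda<2/3$. Every random walk GCN satisfying A3 oversmooths, while the tied network of Theorem 2(2) does not. In this setting, attention is what prevents the collapse. The second case of the proposition shows that complete graphs must be excluded from Theorem 2(3).

## 5 Numerical Example

The following instance can be checked by hand. Take two adjacent nodes with self-loops, the Hardswish activation, and
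$$
W^{(t)}\equiv\begin{pmatrix}1&0.1\\0&0.9\end{pmatrix},\qquad
\Psi(u,v)=\beta\big(u_2-\tfrac58u_1\big)\big(v_2-\tfrac58v_1\big),\qquad \beta=\frac{\log 11}{0.72}.
$$
The weight matrix is column stochastic, and A1–A4 hold. We have
$$
X=\begin{pmatrix}4&5/3\\4&3\end{pmatrix}\ \Longrightarrow\ 
XW=\begin{pmatrix}4&1.9\\4&3.1\end{pmatrix},\quad
P=\frac1{12}\begin{pmatrix}11&1\\1&11\end{pmatrix},\quad
PXW=\begin{pmatrix}4&2\\4&3\end{pmatrix}.
$$
Since $\sigma(2)=5/3$, $\sigma(3)=3$ and $\sigma(4)=4$, the matrix $X$ is a fixed point with distinct rows.

The second column need not be tuned. Let it range over $[2/3,5/3]\times[3,4]$. The second column $z$ of $XW$ then lies in $[1,1.9]\times[3.1,4]$. Put $D=z_2-z_1\ge1.2$. Each node scores itself at least $0.6\beta D$ above the other node. Aggregation therefore moves it toward the other by at most
$$\frac{D}{1+e^{0.6\beta D}}\le\frac{1.2}{12}=0.1,$$
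because $x/(1+e^x)$ decreases for $x\ge2$. Hence $Pz\in[1,2]\times[3,4]$, and $\sigma$ returns it to the original box. It follows that $\mu(X^{(t)})\ge2\sqrt2/3$ at every depth.

## 6 Conclusion

Under A1–A4, the oversmoothing theorem of Wu et al. extends to all nonexpansive and all dissipative activations, and to no others. For the remaining continuous activations, depth need not erase node features at any prescribed resolution. GELU and SiLU force collapse, but the depth required can be exponential in the size of the input, or in its square. These are worst-case results, and the constructions use a constant input feature. We make no claim that training finds such weights.

## Appendix A. Proofs of Lemmas 1 and 2

**Lemma 1.** Let $\nu^{(t)}$ be the row vector with entries $\nu^{(t)}_l=\max_i|X^{(t)}_{il}|$. The rows of $|X^{(t)}W^{(t)}|$ and of $|P^{(t)}X^{(t)}W^{(t)}|$ are at most $\nu^{(t)}|W^{(t)}|$. By A4, $\nu^{(t+1)}\le\nu^{(t)}|W^{(t)}|$, so these rows are at most $\nu^{(0)}\Pi_{t+1}$.

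By A3, all arguments of $\Psi$ and $\sigma$ have entries in a fixed interval $[-R,R]$. By A2 the scores are bounded, which gives $\epsilon$. With $\theta=\sup_{0<|x|\le R}\sigma(x)/x$, the same induction gives $\nu^{(t)}\le\theta^t\nu^{(0)}\Pi_t$. If $\sigma$ is dissipative, then $\theta<1$. ∎

**Lemma 2.** The integer $k$ exists by A1. Since $\sigma$ is nonexpansive and $P^{(t)}$ is stochastic,
$$|X^{(t+1)}_i-X^{(t+1)}_j|\le\sum_{i',j'}P^{(t)}_{ii'}P^{(t)}_{jj'}\,|X^{(t)}_{i'}-X^{(t)}_{j'}|\,|W^{(t)}|,$$
and the left side vanishes when $i=j$. Define
$$u^{(0)}_{ij}=\mathbb 1_{\{i\ne j\}},\qquad u^{(t+1)}_{ij}=\mathbb 1_{\{i\ne j\}}\sum_{i',j'}P^{(t)}_{ii'}P^{(t)}_{jj'}u^{(t)}_{i'j'} .$$
By induction, $|X^{(t)}_i-X^{(t)}_j|\le2\|X^{(0)}\|_{\max}u^{(t)}_{ij}\mathbf 1^\top\Pi_t$.

Every entry of $Q=P^{(t+k-1)}\cdots P^{(t)}$ is at least $\epsilon^k$. We have $u^{(t+k)}\le Qu^{(t)}Q^\top$, and $u^{(t)}$ has zero diagonal. Therefore
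$$u^{(t+k)}_{ij}\le\Big(1-\sum_lQ_{il}Q_{jl}\Big)\|u^{(t)}\|_{\max}\le(1-\epsilon^k)\|u^{(t)}\|_{\max}.$$
Since $\|u^{(t)}\|_{\max}\le1$ for all $t$, the lemma follows. ∎

## Appendix B. Proof of Lemma 3

As $\sigma$ is not dissipative, there is a bounded sequence of nonzero numbers $x_1,x_2,\dots$ with $\theta_t:=\sigma(x_t)/x_t\ge1-2^{-t-1}$. Thus $\prod_{t\ge1}\theta_t\ge1/2$. If $\sigma$ has a nonzero fixed point, take every $x_t$ equal to it.

Split the channels into blocks of sizes $1,m,n$, and set
$$
W^{(0)}=\begin{pmatrix}x_1&a_0&0\\0&A_0&I\end{pmatrix},\qquad
W^{(t)}=\begin{pmatrix}\dfrac{x_{t+1}}{\sigma(x_t)}&\dfrac{cA_t+a_t}{\sigma(x_t)}&\dfrac{c}{\sigma(x_t)}\\[2mm]0&CA_t&C\\0&0&0\end{pmatrix}\quad(t\ge1).
$$
These weights are tied in the case stated in the lemma.

**The trajectory.** We claim that
$$X^{(t)}W^{(t)}=\big(x_{t+1}\mathbf 1,\ Z^{(t)}A_t+\mathbf 1a_t,\ Z^{(t)}\big).$$
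This holds at $t=0$. If it holds at $t$, the network and (1) have the same attention matrix at time $t$. The first two blocks of $X^{(t+1)}$ are then $\sigma(x_{t+1})\mathbf 1$ and $H=\sigma(P^{(t)}Z^{(t)}A_t+\mathbf 1a_t)$. Moreover $Z^{(t+1)}=HC+\mathbf 1c$, which defines $\mathrm{Dec}$. Multiplying by $W^{(t+1)}$ proves the claim at $t+1$.

**Verification of A3.** The matrix $G=|C|\bar A$ has the same spectral radius as $\bar A|C|$, so $\sum_tG^t$ converges. Write
$$|W^{(1)}|\cdots|W^{(t)}|=\begin{pmatrix}\alpha_t&g_t&g'_t\\0&\Omega_t&\Omega'_t\\0&0&0\end{pmatrix},$$
and put $\alpha_0=1$ and $g_0=0$. Then $\Omega_t\le G^t$ and $\Omega'_t\le G^{t-1}|C|$. Telescoping gives
$$s_t:=\frac{\alpha_{t-1}}{|\sigma(x_t)|}=\frac1{|x_1|\theta_1\cdots\theta_t}\le\frac2{|x_1|}.$$
The first row satisfies
$$\alpha_t=s_t|x_{t+1}|,\qquad g_t\le s_t|cA_t+a_t|+g_{t-1}G,\qquad g'_t=s_t|c|+g_{t-1}|C|.$$
The vectors $s_t|cA_t+a_t|$ are at most some fixed row vector $v$, so $g_t\le v\sum_kG^k$. All blocks are therefore bounded, and multiplication by $|W^{(0)}|$ gives A3. ∎

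## Appendix C. Proof of Lemma 4

We use the theorem of Leshno et al. [13]: *if $\sigma$ is continuous and not a polynomial, the span of the functions $y\mapsto\sigma(Ay+a)$, with $A,a\in\mathbb R$, is uniformly dense in $C(J)$ for every compact interval $J$.* It applies because a polynomial satisfying A4 is linear and nonexpansive.

Choose $p<q$ such that $\kappa=(\sigma(q)-\sigma(p))/(q-p)$ has $|\kappa|>1$. The function
$$S(y)=\frac1{q-p}\int_p^q\sigma(y+s)\,ds$$
is continuously differentiable, with $S'(0)=\kappa$. Hence $(S(\alpha y)-S(0))/(\alpha\kappa)\to y$ uniformly on $J$ as $\alpha\downarrow0$.

For fixed $\alpha$, replace $S(\alpha y)$ by the Riemann sums $k^{-1}\sum_{l=1}^k\sigma(\alpha y+s_l)$, which converge uniformly on $J$. The resulting scalar units have path norm
$$k\cdot\alpha\cdot\frac1{k\alpha|\kappa|}=\frac1{|\kappa|}.$$
So the identity on $J$ is a uniform limit of units of path norm $1/|\kappa|$.

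Choose a unit $\hat\varphi$ within $\eta/2$ of $\varphi$, and let $B$ be its path norm. Choose $\tau\in(0,\eta)$ with $\tau B<1-1/|\kappa|$. Finally, choose a unit $\iota$ of path norm $1/|\kappa|$ within $\eta\tau/2$ of the identity. Then $f=\iota+\tau\hat\varphi$ has the required properties. ∎

## Appendix D. Proofs of Lemmas 5 and 6

**Lemma 5.** The normalizing sum is at least one, so $\beta\|z_l-z_1\|_1\le-\log\pi_l$. Average this over $\pi$, and use the triangle inequality and $-\sum_l\pi_l\log\pi_l\le\log k$. ∎

**Lemma 6.** Suppose $\|Z-s\|_\infty\le\rho'$, and let node $i$ have $k$ neighbors of the opposite sign. By maximality of the cut, at most $k$ of its neighbors other than itself have the same sign. By connectivity, $k\ge1$. Counting a possible self-loop, at most $2k$ neighbors have the same sign.

Opposite-sign neighbors have score at least $\beta/2$, and same-sign neighbors have score at most $-\beta/2$. The latter therefore receive total weight at most $2e^{-\beta}$. It follows that
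$$|(PZ)_i+s_i|\le\rho'+3\cdot2e^{-\beta}\le\rho,$$
and so $\|f(PZ)+s\|_\infty\le\rho'$. Since $-s$ is also a maximum cut, induction gives the first assertion. All scores lie in $[-2\beta,2\beta]$, which gives the second. ∎

## Appendix E. Proof of Theorem 1

Lemmas 1 and 2 show that (c) implies (b), and (b) implies (a).

Suppose (c) fails. Choose $p\neq q$ and $\eta>0$ with $|\sigma(p)-\sigma(q)|-2\eta>|p-q|$, and put
$$\bar w=\frac{|p-q|}{|\sigma(p)-\sigma(q)|-2\eta}<1 .$$
We use (1) with $n=m=1$, $\Phi_t(y)=\sigma(w_ty+b_t)$, and
$$\psi(u,v)=-\beta\,|u+v-\sigma(p)-\sigma(q)|,\qquad\beta=(\log N)/\eta .$$
Fix distinct adjacent nodes $i,j$. Start with $Z^{(0)}_i=\sigma(p)$, $Z^{(0)}_j=\sigma(q)$, and zeros elsewhere. We choose $w_t,b_t$ recursively so that these two values never change.

Suppose they are in place at time $t$. Node $i$ gives its neighbor $l$ the score $-\beta|Z^{(t)}_l-Z^{(t)}_j|$. By Lemma 5, the vector $y=P^{(t)}Z^{(t)}$ satisfies $|y_i-\sigma(q)|\le\eta$. In the same way, $|y_j-\sigma(p)|\le\eta$.

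The vector $y$ does not depend on $w_t$ or $b_t$, so we may define them by
$$w_ty_i+b_t=p,\qquad w_ty_j+b_t=q .$$
Then $|w_t|\le\bar w$ and $|b_t|\le|p|+|\sigma(q)|+\eta$, and both values are restored at time $t+1$. Lemma 3 turns this system into a network of width three with $\mu(X^{(t)})\ge|\sigma(p)-\sigma(q)|/\sqrt2$ for all $t$. ∎

## Appendix F. Proof of Theorem 2

In each part we construct a time-independent system (1) and apply Lemma 3.

### F.1 GATv2 attention

Apply Lemma 4 with
$$\varphi(y)=\cos(2\pi y/\delta),\qquad J=[-R-\delta-1,R+\delta+1],\qquad \eta=\min\{1/2,\delta/(2\pi)\}.$$
The function $e(y)=y+\tau\varphi(y)$ is nondecreasing and 2-Lipschitz, and $|f-e|\le\tau/2$ on $J$. Let $\Phi$ apply $f$ to each coordinate. Then $|A||C|$ is the identity matrix times the path norm of $f$, so Lemma 3 applies.

Take $\psi(u,v)=-\beta\|u-v\|_1$ with $\beta=4(\log\Delta)/\tau$. Every node is its own neighbor, so by Lemma 5 aggregation changes each entry by at most $\tau/4$.

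Fix an input entry $z$. Choose $z_-\in(z-\delta,z]$ with $\varphi(z_-)=1$ and $z_+\in[z,z+\delta)$ with $\varphi(z_+)=-1$. Suppose the corresponding entry of $Z^{(t)}$ lies in $[z_-,z_+]$. Its value $y$ after aggregation lies in $[z_--\tau/4,z_++\tau/4]\subset J$. Therefore
$$f(y)\le e(z_+)+\tfrac\tau2+\tfrac\tau2=z_+,\qquad f(y)\ge e(z_-)-\tfrac\tau2-\tfrac\tau2=z_- .$$
The entry stays in $[z_-,z_+]$ for all $t$, and so stays within $\delta$ of $z$. ∎

### F.2 Dot-product attention

Let $0<\rho\le1/4$. Define $\varphi(y)=y$ for $|y|\le1/2$ and $\varphi(y)=\operatorname{sgn}(y)-y$ otherwise. Apply Lemma 4 with $J=[-2,2]$ and $\eta=\rho/4$, and put $\gamma=\tau\rho/4$.

The function $e(y)=y+\tau\varphi(y)$ satisfies $|e|\le2-\tau$ on $J$, and $e(y)\mp1=(1-\tau)(y\mp1)$ when $\pm y\ge1/2$. Since $|f-e|\le\gamma$ on $J$,
$$f(J)\subset J,\qquad |f(y)\mp1|\le\rho-3\gamma\quad\text{whenever }|y\mp1|\le\rho. \tag{2}$$
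Take $\rho=1/4$ and $\Phi=f$, and apply Lemma 6 with $\rho'=\rho-3\gamma$. For every $Z^{(0)}$ in the open $\ell_\infty$-ball of radius $\rho'$ around a maximum cut, two entries of $Z^{(t)}$ differ by at least $3/2$ at all times. ∎

### F.3 GAT attention

**Construction.** Take $f$ and $\gamma$ as in (2), now with $\rho=1/(8\Delta)$. Let $h_0:J\to[1,2]$ be continuous, equal to 2 within distance $\rho-\gamma$ of $\{\pm1\}$, and equal to 1 at distance at least $\rho$ from $\{\pm1\}$. Choose $\beta\ge1$ with
$$\xi:=4\Delta e^{-\beta}\le\gamma/2 .$$
By [13], there is a scalar unit $h$ with $|h-\beta h_0|\le\log2$ on $J$. In particular, $h>0$ on $J$.

Set $\Phi(y,y')=(f(y),h(y))$ and $\psi(u,v)=\operatorname{LeakyReLU}(v_2)$. The second row of $|A||C|$ is zero, so its spectral radius is the path norm of $f$, and Lemma 3 applies. Let $y^{(t)}$ be the first column of $P^{(t)}Z^{(t)}$. As long as $y^{(t)}\in J^N$,
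$$y^{(t+1)}_k=\frac{\sum_{j\in\mathcal N_k}e^{h(y^{(t)}_j)}f(y^{(t)}_j)}{\sum_{j\in\mathcal N_k}e^{h(y^{(t)}_j)}} .$$

**An invariant set.** Fix distinct nonadjacent nodes $i_+,i_-$. We claim that the conditions
$$y\in J^N,\qquad|y_{i_\pm}\mp1|\le\rho-\gamma,\qquad\pm y_k>-1+\rho\quad(k\in\mathcal N_{i_\pm}) \tag{3}$$
pass from $y^{(t)}$ to $y^{(t+1)}$. The first does by (2). We check the others for $i_+$; the argument for $i_-$ is symmetric.

Call $j$ *far* if $y^{(t)}_j$ is at distance more than $\rho$ from $\{\pm1\}$. The unnormalized weight of $i_+$ is at least $e^{2\beta}/2$. Every node has weight at most $2e^{2\beta}$, and a far node has weight at most $2e^\beta$. Each $k\in\mathcal N_{i_+}$ therefore gives normalized weight at least $1/(4\Delta)$ to $i_+$, and total weight at most $\xi$ to far nodes.

By (2), the value of $f$ is at least $1-\rho$ at $i_+$, at least $-1-\rho$ at nodes that are not far, and at least $-2$ everywhere. Hence
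$$y^{(t+1)}_k\ge-1-\rho+\frac2{4\Delta}-\xi=-1+3\rho-\xi>-1+\rho .$$
The node $i_+$ is its own neighbor, and by (3) none of its neighbors is within $\rho$ of $-1$. So
$$|y^{(t+1)}_{i_+}-1|\le\rho-3\gamma+3\xi\le\rho-\gamma .$$
This proves the claim.

**Initialization.** Take $Z_{i_\pm}=(\pm1,S)$, and let all other rows be zero. As $S\to\infty$, $y^{(0)}_k\to\pm1$ for $k\in\mathcal N_{i_\pm}\setminus\mathcal N_{i_\mp}$, a set containing $i_\pm$. At common neighbors, $y^{(0)}_k=0$. For large $S$, all conditions in (3) hold strictly, so by continuity they hold on a neighborhood of this $Z$. By (2), $Z^{(t)}_{i_+,1}-Z^{(t)}_{i_-,1}\ge2-2\rho$ for all $t\ge1$. ∎

## Appendix G. Proofs of Theorem 3 and Proposition 1

**Theorem 3.** If $\sigma$ has a nonzero fixed point and is not nonexpansive, Theorem 2(2) gives a tied counterexample. If $\sigma$ is nonexpansive, Lemma 2 applies.

Suppose now that $\sigma$ has no nonzero fixed point. The function $\omega(r)=\max_{|x|\le r}|\sigma(x)|$ is continuous and nondecreasing, with $\omega(0)=0$ and $\omega(r)<r$ for $r>0$. Put $M=|W^{(1)}|$. With $\nu^{(t)}$ as in Appendix A, we have $\nu^{(t+1)}\le\omega(\nu^{(t)}M)$ for $t\ge1$. The entrywise upper limit $\nu=\limsup_t\nu^{(t)}$ is finite and satisfies $\nu\le\omega(\nu M)$.

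It follows that $\nu_l<(\nu M)_l$ whenever $\nu_l>0$. If $\nu\ne0$, then $\nu M\ge(1+\eta)\nu$ for some $\eta>0$, so $\nu M^k$ is unbounded in $k$.

On the other hand, $\nu^{(t)}M^k\le\nu^{(0)}\Pi_{t+k}$ for $t\ge1$. By A3, the products $\nu^{(t)}_l(M^k)_{ll'}$ are bounded uniformly in all indices. Taking upper limits in $t$ shows that $\nu M^k$ is bounded. Hence $\nu=0$ and $X^{(t)}\to0$. ∎

**Proposition 1.** Use constant attention on the 4-cycle with self-loops, and put $m_t=3\sum_{s\ge t}a_s$. If two adjacent nodes hold $m_t+a_t$ and the other two hold $m_t-a_t$, aggregation produces $m_t\pm a_t/3$. We have
$$0<m_{t+1}\pm a_{t+1}\le m_t-2a_t<m_t-a_t/3 .$$
In particular, the points $m_t\pm a_t/3$ are distinct and decrease to zero.

Define $\sigma(m_t\pm a_t/3)=m_{t+1}\pm a_{t+1}$ and interpolate linearly. Extend $\sigma$ by zero on $(-\infty,0]$, and by a constant to the right of the largest point. Then $\sigma$ is continuous and satisfies A4. Starting from the values $m_0\pm a_0$, layer $t$ holds $m_t\pm a_t$, so $\mu(X^{(t)})=2a_t$. ∎

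## Appendix H. Proof of Theorem 4

Write $\sigma(x)=xF(x)$, where $F$ is the standard Gaussian or logistic distribution function. The activation is smooth, is increasing on $[0,\infty)$, and satisfies $|\sigma(x)|\le\sigma(|x|)$. The sequence $c_t=\sigma^{\circ t}(R)$ decreases to zero, and $T$ is nondecreasing.

**Upper bound.** For normalized weights, $\|PXW\|_{\max}\le\|X\|_{\max}$. Hence $\|X^{(t)}\|_{\max}\le c_t$. Part 1 follows from $\sigma(x)\le\sigma(1)x$ on $[0,1]$.

**A map with two attracting fixed points.** The function $g(x)=x-\sigma(x)=xF(-x)$ is positive on $(0,\infty)$ and tends to zero at infinity. So $\sigma'(x_0)>1$ at some point $x_0$. Also $\sigma'>-1$ everywhere, because $|xF'(x)|<1$.

Choose $w\in(0,1)$ with $w\sigma'(x_0)>1$. The function $k(y)=y-w\sigma(y)$ tends to $\pm\infty$ as $y\to\pm\infty$, and is strictly decreasing near $x_0$. It therefore takes every value in some open interval at least three times. By Sard's theorem, one such value $b$ is regular. At the smallest and largest solutions $y_-<y_+$ of $k(y)=b$, we have $k'>0$. These points are thus fixed points of $f_0(y)=w\sigma(y)+b$ with $|f_0'(y_\pm)|<1$.

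Write $y_\pm=\bar y\pm r$ and $f(y)=(f_0(\bar y+ry)-\bar y)/r$. Then $f$ satisfies the hypothesis of Lemma 6 for some $\rho',\rho$. Fix $\beta$ as in that lemma, and put
$$\Psi(u,v)=-\frac{\beta}{r^2}(u_2-\bar y)(v_2-\bar y),\qquad c_*=\max\Big\{1,\frac{|b|}{1-w},|\sigma(y_-)|,|\sigma(y_+)|\Big\}.$$
Set $K=\max\{T(c_*),e^{4\beta}\}$ and $\delta_0=r$.

**Lower bound.** If $R<c_*$, then $T(R)\le K$, and zero weights satisfy part 2. Otherwise, take a maximum cut $s$ and the input with rows $(R,\sigma(\bar y+rs_i))$. Set
$$W^{(t)}=\begin{pmatrix}1&b/c_t\\0&w\end{pmatrix}\ \text{ while }c_t\ge c_*,\qquad W^{(t)}=0\ \text{ afterwards}.$$
These weights are normalized. While $c_t\ge c_*$, induction gives
$$X^{(t)}W^{(t)}=(c_t\mathbf 1,\ \bar y\mathbf 1+rZ^{(t)}),$$
where $Z^{(t)}$ is the trajectory of Lemma 6 started at $s$. Two entries in the second column of $X^{(t)}$ then differ by at least $3r/(2w)$, so $\mu(X^{(t)})\ge r$. The bound on the attention coefficients follows from Lemma 6 during this period, and attention is uniform afterwards.

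If $c_t<c_*$, then $T(R)\le t+T(c_*)$. Hence the period includes every $t<T(R)-K$.

**Asymptotics.** Let $I(x)=\int_1^xdu/g(u)$. Since $c_{t+1}=c_t-g(c_t)$, the mean value theorem gives
$$I(c_t)-I(c_{t+1})=g(c_t)/g(\zeta_t)\qquad\text{for some }\zeta_t\in[c_{t+1},c_t].$$
Moreover $|g(\zeta_t)/g(c_t)-1|\le\sup_{x\ge c_{t+1}}|g'(x)|$, and $g'(x)\to0$ as $x\to\infty$. The decrements of $I$ are therefore as close to one as we wish while $c_t$ exceeds a large constant $B$. At most $T(B)$ further steps bring $c_t$ to at most one. Hence $T(R)\sim I(R)$.

For GELU, $g(x)\sim e^{-x^2/2}/\sqrt{2\pi}$, and for SiLU, $g(x)\sim xe^{-x}$. L'Hôpital's rule gives the stated asymptotics. ∎

## Appendix I. Proof of Proposition 2

For the GCN, use the seminorm
$$[v]=\min_c\Big(\sum_i\deg(i)(v_i-c)^2\Big)^{1/2}.$$
The aggregation matrix is self-adjoint for the degree-weighted inner product, so $[Pv]\le\chi[v]$ with $\chi=\lambda$.

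For GAT on the complete graph, use $[v]=\max_iv_i-\min_iv_i$. A node $j$ maximizing $\langle\alpha',X^{(t)}_jW^{(t)}\rangle$ has the highest score in every row; this is the static ranking observed in [16]. It receives weight at least $1/N$ in every row, so $[P^{(t)}v]\le\chi[v]$ with $\chi=1-1/N$.

In both cases $[\sigma(v)]\le L[v]$. The row vector $\ell^{(t)}$ of the seminorms of the columns of $X^{(t)}$ therefore satisfies $\ell^{(t)}\le(L\chi)^t\ell^{(0)}\Pi_t$. Each seminorm vanishes exactly on constant vectors, so it is equivalent to $\mu$ on single columns. The conclusion follows from A3. ∎
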